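# Strongly Inversely Compatible Maps on Products of Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pinta's Newton-Kantorovich theorem in quasi-metric spaces replaces invertible Jacobians by strongly inversely compatible maps. We ask which spaces possess such a map, and find that they are exactly the one-to-one Lipschitz images of $\mathbb R^n$. This excludes branching trees, their products with Euclidean spaces, and the Billera-Holmes-Vogtmann spaces of phylogenetic trees. Our main result is that the obstruction disappears when two factors branch indefinitely. A product of $n$ locally finite leafless trees, two of which have no isolated ends, is the image of $\mathbb R^n$ under a $1$-Lipschitz bijection. This settles the question for all products of regular trees. Finally, we show that adding Pinta's h-smoothness hypothesis forces a complete length space to be bi-Lipschitz equivalent to $\mathbb R^n$.

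## 1 Introduction

Many spaces on which one would like to optimize are assembled from Euclidean pieces that meet three or more at a time. Metric trees, cubical complexes and the phylogenetic tree spaces of Billera, Holmes and Vogtmann [2] are standard examples. At a branching point of such a space, a Jacobian and its inverse have no evident meaning.

In [10], Pinta proposed an axiomatic substitute. The Jacobian becomes a map $H(x,y)\in\mathbb R^n$ of two points, and its inverse becomes a rule $H^-(x,v)$ for moving a point by a vector. Local convergence of Newton's method uses a property called inverse compatibility. The Kantorovich-type theorem uses *strong* inverse compatibility, together with a regularity condition called h-smoothness. The only strongly inversely compatible maps exhibited in [10] come from invertible matrices. We ask whether such a map can exist on a branching space of the kind that motivates the theory.

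A short computation shows that these maps correspond to Lipschitz bijections from $\mathbb R^n$, with no continuity required of the inverse. Lipschitz surjections are studied, for instance, by Balka and Keleti [1], and embeddings into products of trees by Koyama, Krasinkiewicz and Spież [8]. Bijections are far more constrained. Lelek and McAuley [9] showed that only five locally compact, locally connected metric spaces are one-to-one continuous images of the line, and the line is the only tree among them. Doyle and Hocking [5] studied continuous bijections between manifolds. The closest two-dimensional construction we know is that of Ishii's flow-spines [7], which are compact complexes made by gluing the boundary of a disc back into the disc. We know of no earlier result on bijections onto products of trees.

Theorem 3.2 rules out the finite tree of [10], the tree spaces of [2], and $T\times\mathbb R^k$ for every branching tree $T$. This suggests that branching is always an obstruction in nonpositive curvature. Our main result, Theorem 5.1, shows that it is not. In its simplest case it says that, for the $3$-regular tree $T$, *there is a $1$-Lipschitz bijection from the plane onto $T\times T$*. Theorem 6.1 then identifies h-smoothness as the hypothesis that confines the Kantorovich-type theorem to Euclidean geometry.

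The construction cuts a finite part of the product into balls and joins them two at a time, creating new balls further out. Sending a surplus to infinity in this way is in the spirit of Block and Weinberger [3]. The last step is the piecewise linear form of Brown's theorem on increasing unions of cells [4].

The rest of this section fixes terminology. Section 2 gives the normal form of a strongly inversely compatible map, and Section 3 derives the obstructions. Section 4 develops the cutting and joining operations, and Section 5 proves the existence theorem. Section 6 treats h-smoothness, and Section 7 discusses limitations.

### 1.1 Definitions and Basic Properties

A quasi-metric $\operatorname{dist}$ on a nonempty set $\mathbb M$ satisfies the axioms of a metric, except possibly symmetry.

**Definition 1.1 (Compatible Maps [10]).** Let $H:\mathbb M\times\mathbb M\to\mathbb R^n$ vanish on the diagonal. It is *inversely compatible* if there are $H^-:\mathbb M\times\mathbb R^n\to\mathbb M$ and $m\ge0$ such that, for all $x,y,v,w$,
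$$H^-(x,0)=x,\qquad \operatorname{dist}\big(H^-(x,v),H^-(y,w)\big)\le m\|v-w-H(x,y)\|.\tag{1}$$
It is *strongly inversely compatible*, written $H\in SGS_n(\mathbb M)$, if in addition
$$H\big(x,H^-(x,v)\big)=v.\tag{2}$$

The further requirement in [10], that $H^-(x,v)=x$ only for $v=0$, follows from (2).

**Definition 1.2 (Trees).** A *tree* is a connected, locally finite, acyclic graph with at least one edge, equipped with positive edge lengths and the path metric. A *leaf* is a vertex of degree one, and a *branch point* is a vertex of degree at least three. A leafless tree has *no isolated ends* if every infinite ray in it meets a branch point. Products carry the $\ell^2$ metric.

We use invariance of domain and the countable sum theorem for dimension [6]. We also use two facts of piecewise linear (PL) topology [11, Chapter 3].

- **(PL1)** A compact collapsible polyhedron in a PL $n$-manifold without boundary has a neighborhood that is a PL $n$-ball.
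- **(PL2)** If $D,D'$ are PL $n$-balls with $D\subset\operatorname{int}D'$, then $D'\setminus\operatorname{int}D$ is PL homeomorphic to $\partial D\times[0,1]$.

We call a finite cube complex *collapsible* if it can be reduced to a vertex by repeatedly deleting a free face together with the one cube properly containing it. The deletions can be reordered by decreasing dimension, so that they pass through a spanning tree. Hence the final vertex can be prescribed.

## 2 An Algebraic Normal Form

Condition (1) determines $H^-$ at every point from its values at a single point.

**Proposition 2.1 (Normal Form).** A pair $(H,H^-)$ satisfies Definition 1.1, including (2), if and only if
$$H(x,y)=s(y)-s(x),\qquad H^-(x,v)=\phi\big(s(x)+v\big),\tag{3}$$
where $\phi:\mathbb R^n\to\mathbb M$ is an $m$-Lipschitz bijection and $s=\phi^{-1}$. For any $o\in\mathbb M$, one may take $\phi=H^-(o,\cdot)$.

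*Proof.* The maps (3) clearly satisfy the definition. Conversely, put $\phi=H^-(o,\cdot)$ and $s=H(o,\cdot)$. Taking $x=y=o$ in (1) shows that $\phi$ is $m$-Lipschitz. Making the right side of the inequality vanish gives
$$H^-\big(x,w+H(x,y)\big)=H^-(y,w).\tag{4}$$
For $x=o$, this is the second formula in (3). Taking also $w=0$ gives $\phi\circ s=\mathrm{id}$, while (2) gives $s\circ\phi=\mathrm{id}$. Finally, (4) with $w=0$ now reads $\phi(s(x)+H(x,y))=y$. Applying $s$ yields the first formula. ∎

**Remark 2.2.** A map from $\mathbb R^n$ is $m$-Lipschitz for a quasi-metric exactly when it is so for the metric $\max\{\operatorname{dist}(x,y),\operatorname{dist}(y,x)\}$. Asymmetry therefore plays no role in the existence question. Also, (3) satisfies (1) whenever $\phi$ is a Lipschitz surjection and $s$ is any right inverse. Thus every finite tree has inversely compatible maps.

**Lemma 2.3.** If there is a locally Lipschitz bijection $\psi$ from $\mathbb R^n$ onto a metric space, then there is a $1$-Lipschitz one.

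*Proof.* Choose a smooth nondecreasing function $\Lambda\ge1$, constant near $0$, such that $\psi$ is $\Lambda(t)$-Lipschitz on the ball of radius $t+1$ about the origin. The map $h(u)=\Lambda(\|u\|)u$ is a diffeomorphism of $\mathbb R^n$ with $\|Dh(u)^{-1}\|\le1/\Lambda(\|u\|)$. Hence $\psi\circ h^{-1}$ has pointwise Lipschitz constant at most $1$ everywhere, and so is $1$-Lipschitz. ∎

## 3 Polyhedral Obstructions

In this section, $X$ is a locally finite complex of convex polyhedra, which may be unbounded. Its *cells* are the relative interiors of the polyhedra, and $\sigma\le\tau$ means $\sigma\subseteq\overline\tau$. We first show that any continuous bijection from $\mathbb R^n$ selects a definite sheet through each cell.

**Lemma 3.1 (Sheets).** Let $\phi:\mathbb R^n\to X$ be a continuous bijection. Then $\dim X=n$. Moreover, each cell $\sigma$ has a nonempty set $\mathcal L(\sigma)$ of $n$-cells $\tau\ge\sigma$ such that, with
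$$U_\sigma=\bigcup\{\sigma' : \sigma\le\sigma'\le\tau\text{ for some }\tau\in\mathcal L(\sigma)\},$$
the following hold.

1. If $\sigma'\subseteq U_\sigma$, then $\mathcal L(\sigma')=\{\tau\in\mathcal L(\sigma):\sigma'\le\tau\}$.
2. The set $\phi^{-1}(U_\sigma)$ is open, and $\phi$ maps it homeomorphically onto $U_\sigma$.
3. If $\dim\sigma=n-1$, then $\mathcal L(\sigma)$ has exactly two elements.

*Proof.* The map $\phi$ embeds every closed ball. So $\dim X=n$ by the countable sum theorem, and the preimage of the $(n-1)$-skeleton has empty interior.

Fix $x\in X$. By compactness and injectivity, the images of all bounded neighborhoods of $\phi^{-1}(x)$ have the same germ $G_x$ at $x$. Let $B$ be an open ball about $\phi^{-1}(x)$. Choose an open neighborhood $W$ of $x$ that misses $\phi(\partial B)$, meets only cells whose closures contain $x$, and meets each of them in a connected set.

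The set $D=\phi(B)\cap W$ is closed in $W$. For an $n$-cell $\tau$, the set $D\cap\tau$ is open in $\tau$ by invariance of domain. It is therefore empty or equal to $W\cap\tau$. Let $\mathcal L(x)$ consist of the $n$-cells meeting $D$. Points mapped into $n$-cells are dense in the open set $\phi^{-1}(D)$, so
$$D=W\cap\bigcup_{\tau\in\mathcal L(x)}\overline\tau .$$
In particular, $\mathcal L(x)$ is nonempty and is determined by $G_x$.

For $y\in D$, the germ $G_y$ is that of $D$. Hence $\mathcal L(y)=\{\tau\in\mathcal L(x):y\in\overline\tau\}$. It follows that $\mathcal L$ is locally constant, and thus constant, on each cell. It also follows that (1) holds, since for $x\in\sigma$ every cell of $U_\sigma$ meets $D$.

By (1), the germ of $U_\sigma$ at each of its points $y$ is $G_y$. This says that $\phi^{-1}(U_\sigma)$ is a neighborhood of $\phi^{-1}(y)$ and that $\phi^{-1}|_{U_\sigma}$ is continuous at $y$, which proves (2). Finally, a union of half-spaces along their common boundary is a manifold without boundary only if there are two of them. This proves (3). ∎

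**Theorem 3.2 (Nonexistence).** The set $SGS_n(X)$ is empty for every $n$ in each of the following cases.

- (a) $X$ is a product of one or more trees, one of which has a leaf.
- (b) $X$ is the space of [2] of rooted phylogenetic trees with $N\ge3$ leaves.
- (c) $X=T\times\mathbb R^k$, where $k\ge0$ and the tree $T$ has a branch point.
- (d) $X$ is a product of leafless trees whose total number of branch points is finite and positive.

*Proof.* Otherwise, Proposition 2.1 supplies a bijection $\phi$ to which Lemma 3.1 applies.

(a) Some $(n-1)$-cell is a face of only one $n$-cell, contrary to Lemma 3.1(3).

(b) The space is a union of orthants with a common origin $o$, and each cell of codimension one is a face of three top cells. The set $U_o$ is a finite union of closed orthants. Its preimage is thus both open and closed, so $U_o=X$. Parts (1) and (3) of Lemma 3.1 now contradict each other.

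(c) Use the cells $\sigma\times\mathbb R^k$. By Lemma 3.1(3), each vertex of $T$ selects two incident open edges. Joining each vertex to its selected edges partitions $T$ into arcs $\alpha$. The sets $\phi^{-1}(\alpha\times\mathbb R^k)$ are open and partition $\mathbb R^n$. So $T$ is a single arc, a contradiction.

(d) Erase the vertices of degree two. The $i$-th factor then has finitely many vertices and open edges, say $V_i$ and $E_i$. By Lemma 3.1(2), the preimages of the skeleta filter $\mathbb R^n$ by closed sets whose successive differences are disjoint unions of open cells. Additivity of the compactly supported Euler characteristic gives $\prod_i(E_i-V_i)=1$. But $E_i-V_i\ge1$ for all $i$, with strict inequality for a factor that branches. ∎

## 4 Sheetings

We now reverse the process, by choosing sheets so that they assemble into $\mathbb R^n$. Throughout this section, $T_1,\dots,T_n$ are leafless trees, and $T_1,T_2$ have no isolated ends.

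We erase all vertices of degree two. A *vertex* is then a branch point, and an *edge* is a component of the complement of the vertices. Edges are open intervals. They have two endpoints in $T_1$ and $T_2$, and possibly fewer in the other factors. We fix a point $c_e$ in every edge $e$.

**Definition 4.1 (Windows and Arcs).** A *window* $A_i\subseteq T_i$ is a connected set consisting of a finite nonempty set of vertices and all edges incident to them. If $T_i$ has no vertices, its only window is $T_i$. An edge of $A_i$ is *inner* if it has two endpoints in $A_i$, and *outer* if it has an endpoint outside $A_i$. An *arc* is a path in $A_i$ that begins and ends with an edge, possibly the same one.

Every arc lies in a maximal arc, and so does every pair of edges.

**Lemma 4.2 (Partitions).**

1. Every maximal arc of $A_i$ is a member of a partition of $A_i$ into arcs. For $i\le2$, the partition can be chosen so that every member contains an outer edge.
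2. Every single edge of $A_i$ is a member of a partition of $A_i$ into arcs.

*Proof.* Selecting two incident edges at every vertex defines a partition into arcs. For (1), follow the given arc at its own vertices. At any other vertex, select the edge leading towards the given arc and one further edge. Moving away from the given arc, a member of the partition then never stops at a vertex of $A_i$. For $i\le2$ it therefore reaches an outer edge, as does the given arc by maximality. For (2), avoid the given edge at its endpoints. This is possible because all degrees are at least three. ∎

**Definition 4.3 (Sheetings).** A *box* is a product $A$ of windows. Its *cells* are the products of vertices and edges, and its *plates* are the products $\alpha=\prod_j\alpha_j$ of arcs. A plate is *maximal* if all its arcs are. A *sheeting* is a topology $\Sigma$ on the set $A$ that has an open cover by plates carrying their usual topology. Open plates carrying their usual topology are called *charts*.

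A sheeting refines the product topology, so it is Hausdorff. Its charts are isometric to open rectangular boxes in Euclidean space, and they make it a PL manifold. It has finitely many components, each a union of cells.

Partitions of the windows into arcs define a *product sheeting*, whose components are the products of the members. For a maximal plate $\beta$, we write $\Pi(\beta)$ for a product sheeting obtained by applying Lemma 4.2(1) to the arcs of $\beta$.

The intersection of two charts is open in both. Hence all charts containing a cell $\sigma$ use the same two edges $p_j,q_j$ at each vertex coordinate $\sigma_j$.

**Definition 4.4 (Cores).** The cube $K_\sigma$ is the product of the segments $[c_{p_j},c_{q_j}]$ for the vertex coordinates of $\sigma$ and the points $c_{\sigma_j}$ for its edge coordinates. The *core* of an open union of cells $C$ is the finite cube complex
$$K(C)=\bigcup_{\sigma\subseteq C}K_\sigma\subseteq C.$$

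The core of a chart is a product of finite paths. It collapses onto the core of any smaller plate inside the chart.

**Lemma 4.5 (Engulfing).** Let $C$ be a component with collapsible core. Then every compact set $Z\subseteq C$ lies in the interior of a PL ball in $C$.

*Proof.* By (PL1), the core has a ball neighborhood $N\subseteq C$. Let $h_i$ be a PL homeomorphism of $A_i$ that fixes the vertices and the points $c_e$, and moves every other point of an edge $e$ towards $c_e$. The product $h=\prod_i h_i$ maps each chart onto itself, so it is a PL homeomorphism of $C$.

Under iteration of $h$, a compact subset of a chart eventually stays in any given neighborhood of the core of that chart. The set $Z$ is a finite union of such compact subsets. Thus $Z\subseteq\operatorname{int}h^{-k}(N)$ for large $k$. ∎

When an edge $e$ of $A_i$ is under discussion, we put $Y=\prod_{j\ne i}A_j$ and write the $i$-th coordinate first. The open set $e\times Y$ is covered by charts of the form $e\times\alpha$. It is therefore the topological product of $e$ with a sheeting $\Sigma_e$ of $Y$, called the *slice* at $e$.

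**Definition 4.6 (Ports).** Let $e$ be an outer edge of $A_i$, with $i\le2$. A *port at $e$*, in *direction* $i$, is a component $\alpha$ of $\Sigma_e$ that is a chart. It is *owned* by the component of $\Sigma$ containing $e\times\alpha$. A sheeting is *good* if every component has collapsible core and owns a port.

We will repeatedly use the following observation.

$(*)$ A component that is itself a chart, and whose first or second arc contains an outer edge, has collapsible core and owns a port.

### 4.1 Calculus of Extensions

An *extension* of $\Sigma$ is a sheeting of a larger box that contains $\Sigma$ as an open subspace. A component keeps its name when it grows in an extension.

Let $e$ be an outer edge of $A_i$. Let $a$ be its endpoint outside $A_i$, and let $e_1,\dots,e_k$ be the other edges at $a$, where $k\ge2$. To extend *across $e$*, add $a,e_1,\dots,e_k$ to the window and choose sheetings $\Sigma_a,\Sigma_{e_1},\dots,\Sigma_{e_k}$ of $Y$. For each component $\gamma$ of $\Sigma_a$, choose two edges $p\neq q$ at $a$ such that $\gamma$ is an open subspace of both $\Sigma_p$ and $\Sigma_q$. We say that $\gamma$ is *routed* from $p$ to $q$. The spaces
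$$\Sigma,\qquad e_l\times\Sigma_{e_l},\qquad (p\cup a\cup q)\times\gamma$$
overlap in common open subspaces, so they glue to an extension. Its core consists of the old core, the complexes $c_{e_l}\times K(\Sigma_{e_l})$, and the connecting cylinders $[c_p,c_q]\times K(\gamma)$.

**Definition 4.7 (Switches).** Let $\beta$ be a maximal plate of $Y$. Let $\mathcal P$ be a set of at most two ports at $e$ contained in $\beta$, so that $\mathcal P$ is empty if $i>2$. If there are two ports, we require that they have different owners and that one of them is a single cell. The *switch* $(e,\beta,\mathcal P)$ is the extension across $e$ with
$$\Sigma_a=\Sigma_{e_1}=\Sigma_e,\qquad \Sigma_{e_2}=\dots=\Sigma_{e_k}=\Pi(\beta).$$
The members of $\mathcal P$ are routed from $e$ to $e_2$. All other components of $\Sigma_e$ are routed from $e$ to $e_1$.

**Proposition 4.8 (Switching).** A switch of a good sheeting is good. It joins two old components only if they own the two members of $\mathcal P$, and in that case it does join them. If an old component owns no member of $\mathcal P$, then each of its ports $\delta$ survives as follows.

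1. If $\delta$ is at $e$, it becomes a port at $e_1$.
2. If $\delta$ has direction $j\ne i$ and $e\subseteq\delta_i$, then $\delta_i$ is lengthened to $\delta_i\cup a\cup e_1$.
3. Otherwise, $\delta$ is unchanged.

*Proof.* Cases (1) and (3) are immediate. In case (2), let $\delta=\delta_i\times\delta'$ be a port at $f$. Then $\delta'$ is a component of the slice of $\Sigma_e$ at $f$. The connected set $f\times\delta'$ lies in one component of $\Sigma_e$, which is routed to $e_1$ by the assumption on the owner. Since $\Sigma_{e_1}=\Sigma_a=\Sigma_e$, the chart $(\delta_i\cup a\cup e_1)\times\delta'$ is open and closed in the new slice at $f$. So it is a port.

The components of the extension are of three kinds.

*Old components owning no member of $\mathcal P$.* These only acquire collars $(a\cup e_1)\times\gamma$. The corresponding cylinders collapse back onto the old core, and we have just seen that ports survive.

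*Components disjoint from the old box.* These are the charts $e_1\times\alpha$ for $\alpha\in\mathcal P$, and the charts $e_l\times\gamma$ for $l\ge2$ and $\gamma$ a component of $\Pi(\beta)$, except for $e_2\times\beta$ when $\mathcal P\ne\emptyset$. If $i\le2$, every $e_l$ is outer. If $i>2$, then $\mathcal P=\emptyset$ and $\gamma_1$ contains an outer edge. In both cases $(*)$ applies.

*When $\mathcal P\neq\emptyset$, the component containing $e_2\times\beta$ and the owners of $\mathcal P$.* It owns the port $\beta$ at $e_2$. To collapse its core, first remove the cylinders leading to $e_1$. Suppose that $\mathcal P=\{\alpha,g\}$, where $g$ is a single cell with owner $C'$. Then $K(C')$ meets the rest of the complex only at the vertex $c_e\times K(g)$. Collapse it to that vertex, and then collapse the segment $[c_e,c_{e_2}]\times K(g)$. This leaves the same configuration as for $\mathcal P=\{\alpha\}$. Now collapse $c_{e_2}\times K(\beta)$ onto $c_{e_2}\times K(\alpha)$, and the cylinder over $K(\alpha)$ onto its old end. What remains is the old core of the owner of $\alpha$, which is collapsible. ∎

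**Example 4.9.** Take two $3$-regular trees. Let $A_1$ have one vertex. Let $A_2$ have two vertices, with outer edges $f_1,f_2$ at one and $f_1',f_2'$ at the other. Partition $A_1$ into two arcs. Partition $A_2$ into the arc from $f_1$ to $f_1'$ and the single edges $f_2,f_2'$. The product sheeting has six components.

Let $\beta$ be the arc from $f_2$ to $f_2'$, and let $e$ be an edge of $A_1$. The switch $(e,\beta,\{f_2,f_2'\})$ joins two of the six components through $e_2\times\beta$. It also creates four new ones:
$$e_1\times f_2,\qquad e_1\times f_2',\qquad e_2\times f_1,\qquad e_2\times f_1'.$$

Two arbitrary ports need not lie in a common plate. The next operation makes a port as small as possible.

**Proposition 4.10 (Shrinking).** Suppose that a component $C$ of a good sheeting owns a port $\alpha$ at $e$, in direction $i$. Let $g\subseteq Y$ be a product of edges such that $\alpha\cup g$ lies in a maximal plate $\beta$. Then there is a good extension in which $C$ owns the port $g$ in direction $i$. Only $A_i$ is enlarged, no two old components are joined, and the ports of the other old components survive as in Proposition 4.8.

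*Proof.* Apply the switch $(e,\beta,\{\alpha\})$. Then extend across $e_2$, with new vertex $b$ and new edges $e_1',e_2',\dots$, as follows. By Lemma 4.2(2), some product sheeting of $Y$ has $g$ as a component. Use it over $b$ and over all the new edges. Route $g$ from $e_2$ to $e_1'$, and route every other component from $e_1'$ to $e_2'$.

In this second extension, $C$ acquires $(b\cup e_1')\times g$. Its core gains one pendant segment, and it owns the port $g$ at $e_1'$. The newly created components satisfy $(*)$.

All remaining components are unchanged as spaces, so they can lose only ports at $e_2$. Those with a port at $e_2$ are the charts $e_2\times\gamma$ created by the switch, where $\gamma\ne\beta$ is a component of $\Pi(\beta)$. By Lemma 4.2(1), the arc $\gamma_{3-i}$ contains an outer edge. Hence they too satisfy $(*)$. ∎

Shrinking can leave a component accessible only from the other direction. This is one reason why two factors must branch indefinitely.

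**Proposition 4.11 (Merging).** Let $\Sigma$ be good, and suppose that $A_1$ and $A_2$ have inner edges. Any two components $C\ne C'$ lie in one component of some good extension.

*Proof.* Fix an edge $r_k$ in each $A_k$, with $r_1,r_2$ inner. Call a port in direction $i$ *standard* if it equals $\prod_{k\ne i}r_k$. We use two operations, which enlarge only $A_1$ and $A_2$ and join no components.

*Standardizing.* A component with a port in direction $i$ can be given a standard port in that direction. To do so, apply Proposition 4.10 twice. First shrink the port to one of its cells $g$. Then move to $\prod_{k\ne i}r_k$, which lies in a common maximal plate with $g$.

*Turning.* Suppose that a component owns a standard port $\alpha$ at $e$, in direction $i$. Let $f$ be any outer edge of $A_j$, where $j=3-i$. Choose a maximal plate $\beta\supseteq\alpha$ with $f\subseteq\beta_j$, and apply the switch $(e,\beta,\{\alpha\})$. Only $\alpha$ is routed to $e_2$, and its $j$-th arc is $r_j\ne f$. So in the slice at $f$, the part over $e_2$ is attached to nothing. The component contains $e_2\times\beta$, and therefore owns the port
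$$e_2\times\prod_{k\ge3}\beta_k\quad\text{at }f.\tag{5}$$

Since $r_1$ and $r_2$ are inner, case (2) of Proposition 4.8 never applies to a standard port during these operations. Hence every other component keeps its standard ports, in the same directions.

By standardizing, and if necessary turning and standardizing again, give $C'$ a standard port in direction $2$. Then give $C$ a standard port in direction $1$. Let $f$ be the edge at which the standard port of $C'$ now lies, and turn the port of $C$ to $f$. This enlarges only $A_1$, so the port of $C'$ stays at $f$.

At $f$, the component $C$ owns the port (5), and $C'$ owns the single cell $r_1\times\prod_{k\ge3}r_k$. Both lie in $\ell\times\prod_{k\ge3}\beta_k$, where $\ell$ is a maximal arc through $r_1$ and $e_2$. A switch at $f$ with these two ports joins $C$ and $C'$. ∎

## 5 The Existence Theorem

No finite stage of the construction is connected. Indeed, summing the Euler characteristics of the cores shows that a good sheeting has exactly $\prod_i(E_i-V_i)$ components, where $A_i$ has $E_i$ edges and $V_i$ vertices. This number tends to infinity as the boxes grow. The limit is connected nevertheless, because any two given components are eventually joined.

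**Theorem 5.1 (Lipschitz Bijections onto Products of Trees).** Let $n\ge2$, and let $T_1,\dots,T_n$ be leafless trees, at least two of which have no isolated ends. Then there is a $1$-Lipschitz bijection
$$\phi:\mathbb R^n\to X=T_1\times\dots\times T_n .$$
Consequently, $SGS_n(X)\ne\emptyset$.

*Proof.* Order the factors as in Section 4. Choose a box $A^0$ whose first two windows have inner edges. Let $\Sigma^0=\Pi(\beta)$ for a maximal plate $\beta$ of $A^0$. This sheeting is good by $(*)$.

Given a good sheeting $\Sigma^k$ of $A^k$, apply a switch with $\mathcal P=\emptyset$ at each outer edge of each window of $A^k$ in turn. Then apply Proposition 4.11 finitely many times to join all components of $\Sigma^k$. The result is a good extension $\Sigma^{k+1}$, on a box $A^{k+1}$, in which $A^k$ lies in a single component.

The boxes exhaust $X$. Let $S$ be the set $X$ with the topology in which every $\Sigma^k$ is an open subspace. It is a PL $n$-manifold without boundary, and a countable union of compact sets. A compact subset of $S$ lies in some $A^k$, and hence in one component of $\Sigma^{k+1}$. By Lemma 4.5, it lies in the interior of a PL ball. Thus
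$$S=\bigcup_{k\ge1}D_k,\qquad D_k\subset\operatorname{int}D_{k+1},$$
for suitable PL $n$-balls $D_k$.

By (PL2), every PL homeomorphism $[-k,k]^n\to D_k$ extends to one from $[-k-1,k+1]^n$ onto $D_{k+1}$. By induction, we obtain a PL homeomorphism $\psi:\mathbb R^n\to S$.

Regarded as a map to $X$, the map $\psi$ is a bijection. Near each point it is a PL map into a chart, and charts are isometrically embedded in $X$. So $\psi$ is locally Lipschitz. Lemma 2.3 gives $\phi$, and Proposition 2.1 gives the last assertion. ∎

**Corollary 5.2 (Regular Trees).** Let $X$ be a product of $d\ge1$ regular trees with unit edges and degrees $q_1,\dots,q_d\ge2$. Then $SGS_n(X)\ne\emptyset$ if and only if $n=d$ and the number of indices with $q_i\ge3$ is different from one.

*Proof.* Proposition 2.1 and Lemma 3.1 force $n=d$. If no factor branches, then $X=\mathbb R^d$. If exactly one does, Theorem 3.2(c) applies. If at least two do, Theorem 5.1 applies. ∎

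**Example 5.3.** Having infinitely many ends, or even uncountably many, is not enough in Theorem 5.1. Let $T$ be the $3$-regular tree with five extra rays attached at one vertex. In $T\times T$, regard the $25$ quadrants spanned by these rays as cells. They have $10$ boundary rays in total.

Given a continuous bijection $\phi:\mathbb R^2\to T\times T$, each boundary ray selects two $2$-cells. So some quadrant $Q$ is selected by neither of its boundary rays. By Lemma 3.1(1), it is not selected by its corner either. Both $Q$ and its complement are then unions of sets $U_\sigma$, so $\phi^{-1}(Q)$ is open and closed. This is impossible.

**Remark 5.4.** Theorem 5.1 yields a global inverse function theorem whenever $X$ is complete. Let $H$ and $s$ be as in (3), and let $F=s+G$, where $G:X\to\mathbb R^n$ has Lipschitz constant less than $1$. The Newton-type operator for the equation $F(x)=w$ is
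$$x\mapsto H^-\big(x,w-F(x)\big)=\phi\big(w-G(x)\big),$$
which is a contraction. For every $w$, its iterates converge from any starting point to the unique solution.

## 6 The Rigidity of h-Smoothness

The Kantorovich-type theorem of [10] uses a family $H_x\in SGS_n(\mathbb M)$ that is *h-smooth at* $x^0$. This means that, for some $\kappa,\theta>0$,
$$\operatorname{dist}\Big(H_x^-\big(x,H_{x^0}(z,y)\big),x\Big)\le\big(1+\kappa\operatorname{dist}(x,x^0)^\theta\big)\operatorname{dist}(y,z).\tag{6}$$
This additional condition removes the flexibility found in Section 5.

**Theorem 6.1 (Rigidity).** Let $\mathbb M$ be a complete metric space, let $U\subseteq\mathbb M$ have nonempty interior, and let $x^0\in U$. Suppose that maps $H_x\in SGS_n(\mathbb M)$ satisfy (6) for all $x\in U$ and $y,z\in\mathbb M$. Then there are $c,m>0$ such that the bijection $\phi=H_{x^0}^-(x^0,\cdot)$ satisfies
$$c\min\{\|u-v\|,1\}\le\operatorname{dist}\big(\phi(u),\phi(v)\big)\le m\|u-v\|.$$
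In particular, $\mathbb M$ is homeomorphic to $\mathbb R^n$. If $\mathbb M$ is a length space, then $\phi$ is bi-Lipschitz.

*Proof.* By Proposition 2.1, each $\phi_x=H_x^-(x,\cdot)$ is a Lipschitz bijection with $\phi_x(0)=x$. Substituting $y=\phi(u)$ and $z=\phi(v)$ in (6) gives
$$\operatorname{dist}\big(\phi_x(u-v),x\big)\le L_x\operatorname{dist}\big(\phi(u),\phi(v)\big),\tag{7}$$
where $L_x=1+\kappa\operatorname{dist}(x,x^0)^\theta$.

We first treat large distances. The images under $\phi$ of the closed balls of integer radius about $0$ are compact and cover $\mathbb M$. By Baire's theorem, one of them contains a nonempty open set $O\subseteq U$. Then $O$ is homeomorphic to the open set $\phi^{-1}(O)\subseteq\mathbb R^n$.

Fix $x\in O$. By invariance of domain, the image of the open unit ball under $\phi_x$ contains a ball of some radius $\varepsilon>0$ about $x$. Since $\phi_x$ is injective, (7) yields
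$$\operatorname{dist}\big(\phi(u),\phi(v)\big)\ge 2c:=\varepsilon/L_x\qquad\text{whenever }\|u-v\|\ge1.\tag{8}$$

For small distances, put $\rho(w)=\operatorname{dist}(\phi(w),x^0)$. Since $L_{x^0}=1$, inequality (7) at $x^0$ gives
$$\rho(u-v)\le\operatorname{dist}\big(\phi(u),\phi(v)\big)\le\rho(u)+\rho(v).$$
So $\rho$ is even and subadditive. For $0<\|w\|<1$, let $k=\lceil1/\|w\|\rceil\le2/\|w\|$. By (8),
$$\rho(w)\ge\rho(kw)/k\ge c\|w\|,$$
which completes the lower bound.

Finally, $\phi^{-1}$ is $c^{-1}$-Lipschitz on pairs of points at distance less than $c$. In a length space, subdividing paths extends this estimate to all pairs. ∎

## 7 Conclusions and Limitations

Strong inverse compatibility is a global property that the local geometry of a space does not decide. It fails on a branching regular tree and on its product with a line, yet it holds on every product of two or more such trees. Together with h-smoothness, it leaves only bi-Lipschitz copies of $\mathbb R^n$ among complete length spaces.

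The existence theorem is structural, and we make no claim of numerical efficiency. The map $s$ in (3) is necessarily discontinuous at every non-manifold point $x$, since continuity there would make the embedded image of a closed ball a neighborhood of $x$. A function whose increments at $x$ agree with $H(x,\cdot)$ up to a vanishing error inherits this discontinuity. An existence theory for continuous equations at branching points therefore needs a weaker axiom than (2).

We have not classified products of arbitrary trees, where Example 5.3 shows that counting obstructions appear. We also do not know whether every locally finite thick Euclidean building of dimension $n\ge2$ is a one-to-one Lipschitz image of $\mathbb R^n$.
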